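\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\leaf}{\boldsymbol{\ell}}
\newcommand{\op}{[\![}
\newcommand{\cl}{]\!]}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof that Transformers Simulate\\ Weighted Automata over Sequences and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can reproduce a long sequential computation in few layers. Rizvi, Lizaire, Lacroce and Rabusseau made this precise for weighted finite automata (WFAs) and weighted tree automata (WTAs). Their proofs use an external approximation theorem, a recursive error estimate and, for trees, a separate parser. Are these ingredients needed? We show that they are not, and derive all three of their simulation theorems from one elementary construction. A layer executes the instruction ``read one position and multiply''. A WFA is simulated by repeating one such instruction, and a WTA by repeating two. The parser disappears because the automaton can compute the length of the left subtree, which locates the right one. The error estimate disappears because the layers can be approximated from last to first, using only continuity. The proof is self-contained and saves a factor $n$, the number of states, in the MLP width of both approximation theorems.
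\end{abstract}

\section{INTRODUCTION}

Transformers \citep{vaswani} update all positions of a sequence at once, while an automaton reads one symbol after another. Simulating the second model with the first is therefore a basic test of how much sequential work fits in a shallow network. \citet{liu} showed that $\bigO(\log T)$ layers suffice to list the states of a deterministic automaton on a word of length $T$.

\citet{rizvi} extended this result to real weights and to trees. They proved three theorems: exact simulation of WFAs with hard attention and bilinear layers, approximate simulation of WFAs with softmax attention and multilayer perceptrons (MLPs), and approximate simulation of WTAs. In each case the widths depend only on the number of states. In this work, we give one short proof of all three.

More precisely, we simplify their argument in three places.
\begin{itemize}
\item \emph{Sequences.} We keep the prefix scan of \citet{liu} and \citet{rizvi}, but let attention select the position nearest to a requested address. Requests that leave the word then land on one blank token. This removes the rotation matrices, the buffer of $T$ tokens and the reduction to powers of two.
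\item \emph{Approximation.} \citet{rizvi} invoke a theorem of \citet{chong} on approximating polynomials and then propagate errors through the network. We use one Taylor expansion and replace the exact blocks in reverse order, so that no error has to be propagated.
\item \emph{Trees.} To find a right child, \citet{rizvi} compute all bracket depths and their squares, and then combine a depth penalty, a rotation and a Fourier approximation of a step function. We instead give the automaton two more states, with which it computes the address of the right child itself.
\end{itemize}
The individual tools are known, and Section~\ref{sec:related} credits them. The full proof is in Appendices~\ref{app:A}--\ref{app:C} and relies on no cited result.

\section{PRELIMINARIES}

\subsection{Notation}
Vectors, matrices and tensors are written $\vec v$, $\mat M$ and $\ten T$. The identity matrix is $\mat I$ and the Frobenius norm is $\|\cdot\|_F$. Throughout, $\Sigma$ is a finite alphabet, $\#\notin\Sigma$ is a blank symbol, and $T\ge1$.

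\subsection{Weighted Finite Automata}
\begin{definition}
A WFA $\mathcal A$ with $n$ states consists of vectors $\boldsymbol\alpha,\boldsymbol\beta\in\R^n$ and a matrix $\mat A^\sigma\in\R^{n\times n}$ for each $\sigma\in\Sigma$. Its \emph{state} after reading $w_1\cdots w_i$ is the row vector $\boldsymbol\alpha^\top\mat A^{w_1}\cdots\mat A^{w_i}$, and its output is this state times $\boldsymbol\beta$.
\end{definition}
For $w\in\Sigma^T$, let $\mathcal A(w)$ be the matrix whose rows are the states for $i=0,\dots,T$.

\subsection{Weighted Tree Automata}
A \emph{tree} is a leaf $\sigma\in\Sigma$ or a pair $(t_1,t_2)$ of trees. A leaf has depth $0$, and a pair is one deeper than its deeper child.
\begin{definition}
A WTA with $n$ states consists of a vector $\boldsymbol\alpha\in\R^n$, a tensor $\ten T\in\R^{n\times n\times n}$ and a vector $\vec v_\sigma\in\R^n$ for each $\sigma\in\Sigma$. Its \emph{state} on a tree is given by
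\[
\mu(\sigma)=\vec v_\sigma,\qquad \mu((t_1,t_2))=\ten T\times_2\mu(t_1)\times_3\mu(t_2),
\]
where $(\ten T\times_2\vec u\times_3\vec u')_r=\sum_{p,q}\ten T_{rpq}u_pu'_q$. Its output on $t$ is $\boldsymbol\alpha^\top\mu(t)$.
\end{definition}

\subsection{Transformers}
We work with the architecture of \citet{rizvi}, which has no masking, residual connections or normalization. The input word starts at position $1$, and those of the positions $0,\dots,T$ that it does not occupy hold $\#$. Position $i$ initially carries the sum of an embedding of its symbol $w_i$ and an encoding of $i$. The dimension of this vector is the \emph{embedding dimension}.

A \emph{head} maps the vector at each position linearly to a query, a key and a value. The score of $j$ at position $i$ is the inner product of the query at $i$ with the key at $j$. \emph{Hard attention} returns the value with the highest score, and \emph{soft attention} averages the values according to the softmax of the scores. An \emph{attention block} concatenates the outputs of its heads and applies a linear map. The \emph{attention width} is the total dimension of the heads.

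A \emph{layer} is an attention block followed by a feedforward block acting on each position separately. The \emph{depth} is the number of layers, and a linear readout at each position produces the output. Weights are real and may depend on the automaton, on $T$ and on the precision.

The standard feedforward block is an MLP $\vec u\mapsto\sum_{r=1}^N\vec c_r\,\varphi(\vec k_r^\top\vec u+b_r)$ of \emph{width} $N$. The theorems of \citet{rizvi} do not name the activation $\varphi$. We allow any continuous $\varphi$ with a nonzero second derivative at some point $b$, such as GELU, SiLU, tanh or the sigmoid. Appendix~\ref{app:D} adds a variant for ReLU.

\subsection{Bilinear Layers}
For exact simulation, the feedforward block is a \emph{bilinear layer}: it splits its input as $(\vec u,\vec v)$ and returns a bilinear function of $\vec u$ and $\vec v$. Its width is the dimension of its input.

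\section{SIMULATING WEIGHTED AUTOMATA OVER SEQUENCES}

We first recall what it means to simulate a WFA, and then state the two theorems for sequences.

\subsection{Simulation Definition}
\begin{definition}
A transformer $f$ simulates a WFA $\mathcal A$ at length $T$ \emph{exactly} if $f(w)=\mathcal A(w)$ for every $w\in\Sigma^T$. It does so \emph{with precision $\epsilon$} if $\|f(w)-\mathcal A(w)\|_F<\epsilon$ for every $w\in\Sigma^T$.
\end{definition}

\subsection{Main theorems}
Our theorems are numbered as in \citet{rizvi}.

\begin{theorem}\label{thm:exact}
Every WFA with $n$ states is simulated exactly at length $T$ by a transformer with hard attention and bilinear layers that has depth $\lceil\log_2T\rceil$, two heads, and embedding dimension, attention width and feedforward width $\bigO(n^2)$.
\end{theorem}

\begin{theorem}\label{thm:approx}
For every $\epsilon>0$, every WFA with $n$ states is simulated at length $T$ with precision $\epsilon$ by a transformer with soft attention and MLPs that has depth $\lceil\log_2T\rceil$, two heads, embedding dimension and attention width $\bigO(n^2)$, and MLP width $\bigO(n^3)$.
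\end{theorem}

All implied constants are absolute, so no size depends on $\epsilon$. The original bound on the MLP width in Theorem~\ref{thm:approx} is $\bigO(n^4)$.

Both theorems are proved in Appendix~\ref{app:B}. Position $i$ starts with the matrix $\mat M_i=\mat A^{w_i}$, and the layers execute
\[
\mat M_i\leftarrow\mat M_{i-2^k}\,\mat M_i,\qquad k=0,1,2,\dots
\]
Each step doubles the number of factors in $\mat M_i$. A general lemma then turns the exact network into an approximate one.

\section{SIMULATING WEIGHTED TREE AUTOMATA}

The same layers can evaluate a tree, provided that addresses are computed from the data.

\subsection{Simulation definition}
A tree is written as a word by $\str(\sigma)=\sigma$ and $\str((t_1,t_2))=\op\,\str(t_1)\,\str(t_2)\,\cl$. Let $\mathcal I_t$ be the set of positions of $\str(t)$ holding a leaf or an opening bracket. For $i\in\mathcal I_t$, let $\tau_i$ be the subtree whose word starts at $i$.

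\begin{definition}
A transformer $f$ simulates a WTA at length $T$ with precision $\epsilon$ on a class of trees if, for every $t$ in the class with $|\str(t)|\le T$, the matrix with rows $f(\str(t))_i-\mu(\tau_i)$, $i\in\mathcal I_t$, has Frobenius norm less than $\epsilon$.
\end{definition}

\subsection{Results}
\begin{theorem}\label{thm:tree}
For every $\epsilon>0$, every WTA with $n$ states is simulated at length $T$ with precision $\epsilon$, on trees of depth at most $h$, by a transformer with soft attention and MLPs that has depth $2h$, two heads, embedding dimension and attention width $\bigO(n)$, and MLP width $\bigO(n^2)$. In particular, depth $T$ suffices for all trees, and depth $\bigO(\log T)$ suffices for balanced trees, that is, for $h=\bigO(\log T)$.
\end{theorem}

The original theorem has the same orders of growth, except that its MLP width is $\bigO(n^3)$.\footnote{A footnote to the original statement also lists exact sizes, such as depth $h+1$. The proof given there does not attain them: it has two preparatory layers and uses $\bigO(n^4)$ neurons. We do not claim those exact sizes either. In particular, we spend two layers per level of the tree where that proof spends one.}

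The proof, in Appendix~\ref{app:C}, rests on one observation. If $(t_1,t_2)$ starts at position $i$, then $t_1$ starts at $i+1$ and $t_2$ starts at $i+1+|\str(t_1)|$. The second address is not needed until $t_1$ has been evaluated, so its length can be computed as part of its state.

For example, take $\op\,a\,\op\,\op\,b\,b\,\cl\,b\,\cl\,\cl$. In the first round, position $4$ reads length $1$ at position $5$, jumps to $6$ and records length $4$. In the second, position $3$ reads that length, jumps to $8$ and records length $7$. In the third, position $1$ reads length $1$, jumps to $3$ and completes the root.

As in \citet{rizvi}, unweighted tree automata are a special case. With weights $0$ and $1$, the coordinate $\mu(t)_q$ counts the runs that reach state $q$, so precision $1/2$ determines the reachable states.

\section{RELATED WORKS}\label{sec:related}

\paragraph{Transformers and automata}
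Closest to our work is \citet{rizvi}, to whom the three theorems and the level-by-level evaluation of trees are due. The doubling scan is classical \citep{hillis} and was implemented in transformers by \citet{liu}. \citet{merrill} and \citet{brosamle} give versions for regular languages under other uniformity and precision requirements. For trees, \citet{jerad} evaluate Boolean formulas of any shape in logarithmic depth by pebbling, once pointers to the children have been computed. \citet{ito} reduce a bracketed expression level by level with a positional encoding that tracks nesting depth. Skipping a subtree by its size is a textbook way to navigate a preorder listing \citep[see][Section 2.3.3]{knuth}. We are not aware of an earlier use of it to remove the parser from a transformer construction.

\paragraph{Tools for constructing networks}
Describing a transformer by a program follows \citet{weiss}. Lookup by a quadratic score is standard; see \citet{barcelo} and the survey of \citet{cookbook}. Multiplication with four neurons is due to \citet{lin}, and \citet{feng} use it in transformers. Scaling scores to approach hard attention is used by \citet{liu} and \citet{rizvi}, and is studied quantitatively by \citet{yang}. Building an ideal network and then approximating its parts by continuity is also a familiar method \citep[e.g.][]{kidger}. Appendix~\ref{app:D} uses the idea that attention can act as a feedforward block \citep{sukhbaatar,huben}.

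\section{CONCLUSION}
The three simulation theorems follow from two lemmas about a single kind of instruction and two short inductions. Like the original statements, ours bound the size of the network and say nothing about the magnitude of its weights or the numerical precision it needs. We do not address the question of \citet{rizvi} whether logarithmic depth suffices for WTAs on unbalanced trees.

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Programs and Transformers}\label{app:A}

\subsection{Programs}
Fix a set of input words of length at most $T$ over a finite alphabet. This set is finite.

\begin{definition}
A \emph{program} of dimension $d$ keeps a vector $\vec x_i\in\R^d$ at each position $i=0,\dots,T$. The first three coordinates of $\vec x_i$ are always $(1,i,i^2)$, and the initial values of the others depend only on $w_i$. The program runs a fixed list of \emph{instructions} and then applies a linear readout at each position. An instruction performs
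\[
\vec x_i\leftarrow B\bigl(\vec x_i,\ \vec x_{a(\vec x_i)}\bigr)
\]
at all positions simultaneously. Here $B$ is bilinear, and the \emph{address} $a$ is a linear form whose values during the run on any input are integers. An index below $0$ is read as $0$, and an index above $T$ as $T$.
\end{definition}

The program has \emph{cost} at most $R$ if each of its maps $B(\vec u,\vec v)$ is a sum of at most $R$ terms $u_pv_q\,\vec c_{pq}$ with $\vec c_{pq}\in\R^d$. The cost is never more than $d^2$. Since the first coordinate is $1$, an address may have a constant term, and $B$ may use $u_p=u_pv_1$. Coordinates that an instruction does not assign are retained in this way.

\subsection{Exact execution}
\begin{lemma}\label{lem:exact}
A program of dimension $d$ with $L$ instructions is computed exactly by a transformer with hard attention and bilinear layers that has depth $L$, two heads, and embedding dimension, attention width and feedforward width $2d$.
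\end{lemma}
\begin{proof}
Between layers, position $i$ holds $(\vec x_i,\vec 0)\in\R^{2d}$. For an address $a$, take the head with query $(2a(\vec x_i),-1,0,\dots,0)$, key $(j,j^2,0,\dots,0)$ and value $\vec x_j$, all in $\R^d$. These are linear in the stored vectors, and the score is
\[
2a(\vec x_i)\,j-j^2=a(\vec x_i)^2-\bigl(j-a(\vec x_i)\bigr)^2 .
\]
Its unique maximizer is the position nearest to the integer $a(\vec x_i)$, so the head returns $\vec x_{a(\vec x_i)}$. Use one head with address $i$ and one with the address of the instruction. Their concatenation is $(\vec x_i,\vec x_{a(\vec x_i)})$, and the bilinear layer $(\vec u,\vec v)\mapsto(B(\vec u,\vec v),\vec 0)$ completes the instruction.
\end{proof}

\subsection{Approximate execution}
\begin{lemma}\label{lem:soft}
Suppose that the program has cost at most $R$, and let $\epsilon>0$. In Lemma~\ref{lem:exact} one can use soft attention and MLPs of width $4R$, with the other sizes unchanged, so that the output has error less than $\epsilon$ in Frobenius norm on every input.
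\end{lemma}
\begin{proof}
\textbf{Substitutes.} We give each of the $2L$ blocks a continuous substitute with a parameter $\lambda$. On every argument that the block receives in an exact run, the substitute will converge to the block as $\lambda\to\infty$.

For an attention block, multiply the queries by $\lambda$ and use the softmax. This converges because the maximizers are unique. For a bilinear layer, Taylor's formula $\varphi(b+\delta)=\varphi(b)+\varphi'(b)\delta+\frac12\varphi''(b)\delta^2+o(\delta^2)$ gives, for all real $u,v$,
\begin{equation}\label{eq:product}
\frac{\lambda^2}{\varphi''(b)}\Bigl[\varphi\Bigl(b+\frac{u+v}{\lambda}\Bigr)-\varphi\Bigl(b+\frac u\lambda\Bigr)-\varphi\Bigl(b+\frac v\lambda\Bigr)+\varphi(b)\Bigr]\longrightarrow uv .
\end{equation}
Using these four neurons for each product $u_pv_q$ in $B$ gives an MLP of width at most $4R$.

\textbf{Replacement.} Start from the exact network, whose error is $0$. Replace its blocks one at a time, \emph{from last to first}, keeping the error below $\epsilon$ on every input. When a block's turn comes, all earlier blocks are still exact, so it receives the same argument as in the exact run. Everything after it is already a fixed continuous map. Hence, as the parameter $\lambda$ of this block grows, the output after the replacement converges to the output before it. There are finitely many inputs, so some $\lambda$ keeps all their errors below $\epsilon$. Fix it and move to the preceding block.
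\end{proof}

\section{Simulating Weighted Finite Automata}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:exact}}
Recall that position $i$ must output $\boldsymbol\alpha^\top\mat A^{w_1}\cdots\mat A^{w_i}$ after $L=\lceil\log_2T\rceil$ layers.

\begin{proof}
\textbf{Embeddings.} Put $\mat A^{\#}=\mat I$, and $w_j=\#$ for all $j\le0$. Let $\vec x_i$ consist of $(1,i,i^2)$ and the entries of a matrix $\mat M_i$, initially $\mat A^{w_i}$. Thus $d=n^2+3$.

\textbf{Instructions.} For $k=0,\dots,L-1$, execute
\[
\mat M_i\leftarrow\mat M_{i-2^k}\,\mat M_i .
\]

\textbf{Correctness.} The matrix $\mat M_0$ stays equal to $\mat I$. We claim that after $k$ instructions
\[
\mat M_i=\mat A^{w_{i-2^k+1}}\cdots\mat A^{w_i}\qquad\text{for all } i\le T .
\]
For $i\le0$ both sides are $\mat I$. For $i\ge1$ the claim holds at $k=0$, and each instruction joins two adjacent products of $2^k$ factors. Since $2^L\ge T$, we end with $\mat M_i=\mat A^{w_1}\cdots\mat A^{w_i}$. Take the readout $\boldsymbol\alpha^\top\mat M_i$ and apply Lemma~\ref{lem:exact}.
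\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
Each instruction above uses $n^3$ products to multiply the matrices and three to retain $(1,i,i^2)$. Apply Lemma~\ref{lem:soft} with $R=n^3+3$.
\end{proof}

\paragraph{Remark on constants}
The appendix of \citet{rizvi} assumes that positional encodings are supplied afresh at each layer. It obtains embedding dimension and attention width $2n^2+2$, with feedforward width $2n^2$ in the exact case and $2n^4+3n^2+1$ in the approximate case. Under that assumption we meet these bounds too. Only the two matrices pass through the blocks, so the feedforward widths are $2n^2$ and $4n^3\le2n^4+3n^2+1$. Two positional coordinates $(p,p^2)$, with $p=i+1$, suffice. Indeed, writing $q=j+1$, a shift by $s$ is selected by the score $p\,(2(p-s)q-q^2)=(2p^2-2sp)\,q-p\,q^2$, which is bilinear in $(p,p^2)$ and $(q,q^2)$.

\section{Proof of Theorem~\ref{thm:tree}}\label{app:C}
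Recall that the input is $w=\str(t)$ for a tree of depth at most $h$, and that each position $i\in\mathcal I_t$ must output $\mu(\tau_i)$ after $2h$ layers.

\begin{proof}
\textbf{Two more states.} For any tree $\tau$, let $\nu(\tau)=(\mu(\tau),\,1,\,|\str(\tau)|)\in\R^{n+2}$. Then $\nu((t_1,t_2))=\nu(t_1)*\nu(t_2)$ for the bilinear product
\[
(\vec u,c,s)*(\vec u',c',s')=\bigl(\ten T\times_2\vec u\times_3\vec u',\ \ cc',\ \ sc'+cs'+2cc'\bigr).
\]
Write $\len$ for the last coordinate of a vector in $\R^{n+2}$.

\textbf{Embeddings.} Let $g_i=1$ if $w_i=\op$, and $g_i=0$ otherwise. Let $\leaf_i=\nu(w_i)$ if $w_i\in\Sigma$, and $\leaf_i=\vec 0$ otherwise. Put
\[
\vec x_i=(1,i,i^2,g_i,\leaf_i,\vec y_i,\vec z_i),\qquad\text{initially with }\vec y_i=\vec 0,\ \ \vec z_i=\leaf_i .
\]
Thus $d=3n+10$.

\textbf{Instructions.} Run $h$ rounds, each consisting of
\begin{align}
\vec y_i&\leftarrow g_i\,\vec z_{i+1},\label{eq:left}\\
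\vec z_i&\leftarrow\leaf_i+\vec y_i*\vec z_{\,i+1+\len(\vec y_i)}.\label{eq:right}
\end{align}
Each line is bilinear in $\vec x_i$ and the vector being read. The last two coordinates of $\leaf_i$, $\vec y_i$ and $\vec z_i$ start as integers and remain so. Hence all addresses are integers, and both lines are instructions.

\textbf{Correctness.} We claim that after $k$ rounds, $\vec z_i=\nu(\tau_i)$ for every $i\in\mathcal I_t$ such that $\tau_i$ has depth at most $k$. At a leaf, $g_i=0$, so $\vec y_i=\vec 0$ and $\vec z_i=\leaf_i=\nu(\tau_i)$ at all times. This also settles $k=0$.

Now let $\tau_i=(t_1,t_2)$ have depth at most $k+1$, so that $g_i=1$ and $\leaf_i=\vec 0$. Its children have depth at most $k$ and start at $i+1$ and $i+1+|\str(t_1)|$. By induction, in round $k+1$ line~\eqref{eq:left} sets $\vec y_i=\nu(t_1)$. Line~\eqref{eq:right} therefore reads the position where $t_2$ starts, and sets $\vec z_i=\nu(t_1)*\nu(t_2)=\nu(\tau_i)$. This proves the claim.

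Read out the first $n$ coordinates of $\vec z_i$, and apply Lemma~\ref{lem:soft} with $L=2h$ and $R=d^2$. Finally, each level of a tree contributes two brackets, so $h=\lfloor T/2\rfloor$ covers all trees with $|\str(t)|\le T$.
\end{proof}

\section{A Variant for ReLU}\label{app:D}
This appendix is not used above. \citet{rizvi} quote the fixed-width approximation theorem of \citet[Theorem~3.1]{chong}, whose quadratic case is stated for all continuous non-affine activations. That statement cannot hold for ReLU. A ReLU MLP of width $N$ in one variable is affine on a subinterval of $[0,1]$ of length at least $1/(N+1)$, so for fixed $N$ it cannot approach $u^2$ uniformly. The simulation results can still be obtained for ReLU, by letting the softmax do the multiplications.

\begin{proposition}
Let $\varphi$ be continuous with a nonzero derivative at some point $b$, as ReLU is. Let $R$ be the cost bound used above, namely $n^3+3$ for WFAs and $(3n+10)^2$ for WTAs. If $T+1\ge4R$, then Theorems~\ref{thm:approx} and~\ref{thm:tree} hold for $\varphi$ with twice the depth. For smaller $T$ the same is true after padding the input with blanks to $4R$ positions.
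\end{proposition}
\begin{proof}
Blanks on the right affect neither correctness proof, so let there be $m\ge4R$ positions. Formula~\eqref{eq:product}, applied to the exponential function at $0$, gives vectors $\vec k_j\in\R^{2d}$ and $\vec c_j\in\R^d$, independent of $\lambda$, such that
\[
\lambda^2\sum_{j=0}^{m-1}\vec c_j\exp\bigl(\langle\vec k_j,(\vec u,\vec v)\rangle/\lambda\bigr)\longrightarrow B(\vec u,\vec v).
\]
Unused indices get $\vec k_j=\vec 0$ and $\vec c_j=\vec 0$. Append $(\vec k_j,\vec c_j)$ to the encoding of position $j$. Each program has at most two distinct maps $B$, so this adds $\bigO(d)$ coordinates. A soft head with query $(\vec u,\vec v)/\lambda$, keys $\vec k_j$ and values $m\lambda^2\vec c_j$ now converges to $B(\vec u,\vec v)$, because its softmax denominator tends to $m$.

Execute each instruction in two layers. The first forms $(\vec u,\vec v)=(\vec x_i,\vec x_{a(\vec x_i)})$ as in Lemma~\ref{lem:exact}. The second applies $B$, with the new head as its substitute. In both layers, a head with address $i$ carries the appended coordinates along. Both feedforward blocks are the identity, with the substitute $u\mapsto\lambda\bigl(\varphi(b+u/\lambda)-\varphi(b)\bigr)/\varphi'(b)$ in each coordinate. There are two heads per layer and all widths are $\bigO(d)$. The replacement step of Lemma~\ref{lem:soft} now applies unchanged.
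\end{proof}

\end{document}
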